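# UNBIASED PATTERN LEARNING BY NEURAL NETWORKS WITH UNCOMPENSATED PATH WEIGHTS AND HELPER CELLS

Claude

*Autonomous unpublished manuscript*

## Introduction

Grossberg [1] proved that a broad class of functional-differential networks learns spatial patterns without bias. His result survives arbitrary positive path weights if transmitter production is divided by the path weight. The more natural law, in which production is multiplied by it, leads to an infinite hierarchy of equations that [1] leaves unsolved. A formal argument, which supposes that the whole hierarchy converges, suggests there that cells whose strongest axons have no common target cannot learn any pattern together. The law is therefore rejected.

This paper asks what the rejected law can do if a few sampling cells, called *helpers*, are excused from learning. Can their errors cancel the errors of all the other cells? We solve the hierarchy and answer the question exactly for *fading* solutions, whose learned memories eventually owe nothing to the initial data. The hypotheses of Corollary 1 in [1] imply fading.

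The helpers can teach every pattern to cells with arbitrary weights if and only if the helpers' logarithmic weight vectors are in convex position, in a one-sided sense. Two suitably chosen helpers suffice for a network of any size, and one does not. For $n$ sampled cells and independent lognormal weights, there is a sharp threshold at $(12.30\ldots)\log n$ helpers.

We give two constructions. The first is one law that needs no knowledge of the weights and succeeds whenever any fading solution does. It uses one scalar error signal per learning cell, and its rates are unbounded. The second is a periodic schedule with bounded rates and no error signal, but it depends on the weights.

We know of no later analysis of the hierarchy. The closest ideas come from control theory. Ensemble control compensates for unknown gains by generating polynomials in them [2], and with signed controls the central requirement is that parameter values be separated [3]. Here all coefficients are nonnegative, and separation is far from sufficient. Reachable cones and dominant modes are standard in the study of positive systems [4], [5], and our periodic construction borrows them. Our error signal is a rectified Widrow–Hoff error [6], and its analysis resembles that of the Frank–Wolfe method [7]. Work on random points is discussed in the last section.

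## Derivation of Some Networks

We study equations (70) and (72) of [1] with a spatial pattern as input:

$$\dot x_i=Ax_i+\sum_{j\in J}B_j\beta_{ji}z_{ji}+\theta_iC,\qquad \dot z_{ji}=D_jz_{ji}+E_j\beta_{ji}x_i. \tag{1}$$

Here $i\in I=\{1,\dots,n\}$, $n\ge2$, indexes the sampled cells, and $J$ is a finite set of sampling cells. The path weights $\beta_{ji}$ and the initial data are positive. The coefficients $A,B_j,D_j,E_j$ are continuous functionals, with $B_j,E_j\ge0$. The unconditioned stimulus (UCS) has continuous intensity $C(t)\ge0$ and pattern weights $\theta_i\ge0$, with $\sum_i\theta_i=1$. Let $S=\{i:\theta_i>0\}$. In our constructions the sampling cells are distinct from the sampled cells. The impossibility results do not need this.

Introduce the *effective traces* $w_{ji}=\beta_{ji}z_{ji}$ and the *gains* $g_{ji}=\beta_{ji}^2$. Products and quotients of vectors in $\mathbb R^I$ are taken coordinatewise, and $|x|=\sum_i|x_i|$. Then (1) becomes

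$$\dot x=Ax+\sum_{j\in J}B_jw_j+C\theta,\qquad \dot w_j=D_jw_j+E_jg_jx. \tag{2}$$

The results for (2) hold for arbitrary positive gains. The compensated law of [1] is the case $g_{ji}\equiv1$. As in [1], cell $j$ *learns* $\theta$ if $Z_j=w_j/|w_j|\to\theta$ as $t\to\infty$.

A) Helpers and Learners

Partition $J$ into a set $H$ of $d\ge0$ helpers and a nonempty set $L$ of *learners*. Only the learners are required to learn.

B) Each Passage Tilts the Pattern

A pattern that is written into cell $h$ and read out again comes back multiplied by $g_h$. For a vector $\alpha=(\alpha_h)_{h\in H}$ of nonnegative integers, put

$$g^\alpha=\prod_{h\in H}g_h^{\alpha_h},\qquad \theta^\alpha=\frac{\theta g^\alpha}{|\theta g^\alpha|}.$$

These tilted patterns occur in the hierarchy (73)–(74) of [1]. Let $\mathcal K_\theta$ be the closed convex cone generated by all the vectors $\theta g^\alpha$. We define $\mathcal K_{\mathbf 1}$ in the same way from $\mathbf 1=(1,\dots,1)$.

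C) Memory Must Be Acquired

A helper whose initial trace happened to be $\theta/g_j$ could teach cell $j$ without any UCS. We exclude this as follows.

Along a given solution on $[0,\infty)$, regard the coefficients in (2) as fixed functions of time. This *frozen system* is linear, preserves order, and splits into one system for each $i$. Let $(x^T,w^T)$ solve it for $t\ge T$ with the term $C\theta$ deleted, starting from $(x(T),w(T))$. Thus $0\le(x^T,w^T)\le(x,w)$.

**Definition 1.** A solution is *fading* if $w^T_{ji}(t)=o(|w_j(t)|)$ as $t\to\infty$, for all $T\ge0$, $j\in L$ and $i\in S$.

D) Searching the Tilted Patterns

We now build a law in which the helpers display the tilted patterns one after another, and each learner takes what it lacks. First let $C\equiv1$. Let $W_h,R_h,P,Q$ be continuous nonnegative functions of time, called *write*, *read*, *print* and *decay* signals. With $[\xi]^+=\max(\xi,0)$, choose

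$$A=-1-\sum_{h\in H}R_h,\qquad B_h=\frac{R_h}{|w_h|},\qquad E_h=-D_h=W_h\qquad(h\in H),$$

$$B_j=0,\qquad E_j=P\,[\langle x,\theta-w_j\rangle]^+,\qquad D_j=-Q\qquad(j\in L).$$

Then (2) reads

$$\dot x=\theta-x+\sum_{h\in H}R_h(Z_h-x), \tag{3}$$

$$\dot w_h=W_h(g_hx-w_h), \tag{4}$$

$$\dot w_j=P\,[\langle x,\theta-w_j\rangle]^+g_jx-Qw_j. \tag{5}$$

E) The Schedule

The signals consist of pulses with disjoint supports, arranged in stages $m=1,2,\dots$. Stage $m$ contains one *trial* for each $\alpha$ with $|\alpha|\le\sqrt{\log m}$. A trial is a rest of length $m$, followed by a burst of length $1/m$.

During the burst, for each $h$ in turn, a $W_h$ pulse followed by an $R_h$ pulse is given $\alpha_h$ times. These pulses have area $m$. The burst ends with a $P$ pulse of area $\pi_\alpha=2^{-|\alpha|-d}$. Note that $\sum_\alpha\pi_\alpha=1$. After its last trial, the stage ends with a $Q$ pulse of area $1/m$.

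F) Fluctuating Intensity

For a general intensity with $\int_0^\infty C\,dt=\infty$, evaluate the schedule at time $\int_0^tC$ and multiply every functional by $C(t)$. This only changes the clock in (3)–(5). We call the result the *search law*. Its functionals involve only the schedule, the inputs, the potentials and the effective traces. They do not contain the gains.

## Psychophysiological Interpretation

Every synapse still obeys the local law (1), and nothing corrects for the weight of an individual axon. The helpers rehearse distorted copies of the UCS. Their normalized output $B_h$ has the form of equation (10) in [1].

A learner receives one number: the overlap of the present activity with the UCS, minus its overlap with the learner's own trace. This number acts as a "Now Print" signal for all the learner's synapses at once. Learners do not perform during training, which the local flow condition of [1] permits. A later test signal to learner $j$ delivers the pattern $Z_j$.

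## Convex Position

Give each sampled cell $i$ the *address* $u_i=(\log g_{hi})_{h\in H}\in\mathbb R^d$.

**Definition 2.** Cell $k$ is *dominated* if

$$u_k\le\sum_{i\ne k}p_iu_i \tag{6}$$

coordinatewise, for some probability vector $(p_i)_{i\ne k}$. The helpers are in *convex position* if no cell is dominated.

Thus convex position means that the addresses are $n$ distinct vertices of the polyhedron $\operatorname{conv}\{u_i\}-\mathbb R^d_+$. In that case each sampled cell is the strict winner under some program of rehearsal. Distinct addresses alone are not enough.

## Mathematical Results

**Theorem 1.** *Fix the gains, the partition of $J$, and the pattern $\theta$. The following are equivalent.*

(a) *For some functionals and some intensity $C$, there is a fading solution of (2) in which every learner learns $\theta$.*

(b) *$\theta/g_j\in\mathcal K_\theta$ for every $j\in L$.*

(c) *Under the search law, every learner learns $\theta$, for all initial data and every $C$ with $\int_0^\infty C\,dt=\infty$.*

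The next result places the hypotheses of Corollary 1 in [1] within the scope of Theorem 1. Let $f(s,t)=\int_s^tC(r)\exp(\int_r^tA)\,dr$.

**Proposition 1.** *A solution is fading if*

(i) *it is bounded;*

(ii) *every sampling cell keeps practicing; that is, $\int_0^\infty E_j\,dt=\infty$ for all $j\in J$; and*

(iii) *the UCS keeps arriving; that is, there are $K_1,K_2>0$ such that $f(s,t)\ge K_1$ whenever $t\ge s+K_2$.*

Even when (b) fails, the search law converges, and its limit is a best approximation.

**Theorem 2.** *Under the search law with $\int_0^\infty C\,dt=\infty$, every solution is global, bounded and fading. For each learner, $w_j(t)$ converges to the unique minimizer of $\sum_i(w_i-\theta_i)^2/g_{ji}$ over $w\in g_j\mathcal K_\theta$. This minimizer is nonzero.*

**Corollary 1.** *If the helpers are in convex position, then under the search law every learner learns every pattern, whatever its gains. Suppose instead that (6) holds, and that some learner satisfies*

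$$1/g_{jk}>\sum_{i\ne k}p_i/g_{ji}. \tag{7}$$

*Then there is no fading solution in which all learners learn a pattern with $S=I$.*

If the gains are known, error signals and unbounded rates are unnecessary.

**Theorem 3.** *Suppose that the helpers are in convex position, and let $A=-a$ and $D_j=-\gamma$ for given constants $a,\gamma>0$. Whatever the learners' gains, there are continuous nonnegative functions $C,B_j,E_j$ with a common period, depending on the gains but not on $\theta$, such that* (i)–(iii) *hold and $Z_j\to\theta$ exponentially for all learners, patterns and initial data.*

*Suppose moreover that*

(iv) *for each $k$ there is a $\sigma\in(0,\infty)^H$ such that $\sum_h\sigma_hg_{hk}>\sum_h\sigma_hg_{hi}$ for all $i\ne k$.*

*Then, for any thresholds $\Gamma>\Omega>0$, the signals can be taken of the form*

$$B_j=[s_j-\Gamma]^+,\qquad E_j=[s_j-\Omega]^+,\qquad \dot s_j=-as_j+C_j',\qquad s_j(0)=\Omega, \tag{8}$$

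*with continuous, periodic, nonnegative inputs $C'_j$.*

In case (8), the network has only passive decay and threshold-linear signals. The experimenter removes the bias by choosing the timing and intensity of the stimuli.

**Corollary 2.** *Without helpers,* (a) *holds if and only if each $g_j$ is constant on $S$. A single helper is never in convex position. For every $n$, two helpers with gains $g_{1i}=\cos\phi_i$ and $g_{2i}=\sin\phi_i$, where the $\phi_i\in(0,\pi/2)$ are distinct, are in convex position and satisfy* (iv).

The first assertion is a rigorous form of the negative conclusion in [1], with "constant" in place of "maximal". The last shows that, with two helpers, cells whose strongest axons have no common target can learn every pattern together. The step of the formal argument that fails is its assumption of convergence.

**Proposition 2.** *Suppose that all learners learn $\theta$ in a fading solution, and that two of them have gains that are not proportional on $S$. Then $x/|x|$ has no limit.*

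We begin the proofs by solving the hierarchy. The pattern at the sampled cells is a mixture of tilted patterns.

**Lemma 1.** *In a frozen system, set $B_j=0$ for $j\in L$, and let the input be $\tilde C\theta$ with $\tilde C\ge0$ continuous. The solution with zero data at time $T$ satisfies*

$$x(t)=\sum_\alpha c_\alpha(t)\,\theta g^\alpha$$

*with scalars $c_\alpha(t)\ge0$. Hence $x(t)\in\mathcal K_\theta$, and $w_j(t)\in g_j\mathcal K_\theta$ for all $j$.*

*Proof.* Variation of constants gives

$$w_j(t)=g_j\int_T^tE_j(s)e^{\int_s^tD_j}x(s)\,ds. \tag{9}$$

Substitution into the equation for $x$ gives $x=\tilde f\theta+\sum_{h\in H}g_h\mathcal V_hx$. Here $\tilde f(t)=\int_T^t\tilde C(r)e^{\int_r^tA}dr\ge0$, and $\mathcal V_h$ is the scalar Volterra operator with kernel

$$E_h(s)\int_s^tB_h(r)\exp\Big(\int_s^rD_h+\int_r^tA\Big)dr\ge0.$$

The kernels are continuous, so the Neumann series

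$$x=\sum_{m\ge0}\ \sum_{h_1,\dots,h_m\in H}(\mathcal V_{h_1}\cdots\mathcal V_{h_m}\tilde f)\;g_{h_1}\cdots g_{h_m}\theta$$

converges locally uniformly. Collect its terms, and then use (9). ∎

**Lemma 2.** *If cell $k$ is not dominated, there is an $\alpha$ with all $\alpha_h\ge1$ such that $(g^\alpha)_k>(g^\alpha)_i$ for all $i\ne k$. Consequently, convex position implies $\mathcal K_{\mathbf 1}=\mathbb R_+^n$. If (6) holds, then $y_k\le\sum_{i\neq k} p_iy_i$ for every $y\in\mathcal K_{\mathbf 1}$.*

*Proof.* The set

$$\Pi_k=\operatorname{conv}\{u_i:i\ne k\}-\mathbb R_+^d$$

is closed and convex. If $u_k\notin\Pi_k$, some $\lambda$ satisfies $\langle\lambda,u_k\rangle>\sup_{u\in\Pi_k}\langle\lambda,u\rangle$. Since the supremum is finite, $\lambda\ge0$. Perturb $\lambda$ to a positive rational vector and clear denominators to obtain $\alpha$. As $m\to\infty$, the vector $g^{m\alpha}/(g^{m\alpha})_k$ tends to the $k$th unit vector. This proves the first two assertions.

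If (6) holds, convexity gives $e^{\langle\alpha,u_k\rangle}\le\sum p_ie^{\langle\alpha,u_i\rangle}$ for every $\alpha\geq0$. This linear inequality passes from the generators to the closed cone. ∎

*Proof of Proposition 1.* We compare two solutions, in the manner of the pattern variables of [1]. Fix $T$ and $i\in S$, and put

$$\xi=x_i^T/x_i,\qquad \zeta_j=w^T_{ji}/w_{ji},\qquad M=\max\{\xi,\zeta_j:j\in J\}.$$

For $s\ge T$, the difference $M(s)(x,w)-(x^T,w^T)$ has nonnegative data for cell $i$ at time $s$. It solves the frozen system with input $M(s)C\theta$. Hence $M$ is nonincreasing, and

$$M(s)x_i(t)-x_i^T(t)\ge M(s)\theta_if(s,t).$$

By (i) and (iii), $\xi(t)\le(1-\mu)M(s)$ for $t\ge s+K_2$, where $\mu=\theta_iK_1/\sup x_i>0$. Thus $\limsup\xi\le(1-\mu)M(\infty)$. Next,

$$\dot\zeta_j=E_jg_{ji}\frac{x_i}{w_{ji}}(\xi-\zeta_j).$$

The coefficient of $\xi-\zeta_j$ has infinite integral, by (i), (ii) and the bound $x_i\ge\theta_iK_1$ for $t\ge K_2$. Therefore $\limsup\zeta_j\le\limsup\xi$. It follows that $M(\infty)\le(1-\mu)M(\infty)$, so $M(\infty)=0$. ∎

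*Proof of Theorem 2.* By the change of clock, we may take $C\equiv1$. Summing (3) over $i$ gives

$$\frac d{dt}|x|=\Big(1+\sum_hR_h\Big)(1-|x|).$$

So $|x|$, and by (4) each $|w_h|$, stays between positive constants. Equation (5) has linear growth in $w_j$, and the solution is global. Constants below may depend on the gains, the pattern and the initial data, but not on $m$.

*Step 1: the helpers display each tilted pattern.* We claim that, throughout the print pulse of trial $\alpha$ in stage $m$,

$$|x-\theta^\alpha|\le\epsilon_m,\qquad |x^T|\le\epsilon_m,\qquad\text{where }\ \epsilon_m=K^{1+\sqrt{\log m}}/m\to0. \tag{10}$$

The second inequality is asserted for stages that begin after $T$.

After the rest, $x=\theta+O(e^{-m})$. During the burst, the term $\theta-x$ moves $x$ by only $O(1/m)$. Suppose that $x$ is within $\eta\ge1/m$ of a probability vector $y$ when a write–read pair for $h$ begins. After the write pulse, (4) gives $w_h=g_hy+O(\eta)$, and hence $Z_h=g_hy/|g_hy|+O(\eta)$. The read pulse leaves $Z_h$ fixed and brings $x$ within $O(1/m)$ of it. Each pair thus applies the tilt and multiplies the error bound by at most a constant. There are at most $\sqrt{\log m}$ pairs, which proves the first inequality.

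Similarly, $|x^T|=O(e^{-m})$ after the rest. If $|x^T|\le\eta$ with $\eta\ge1/m$, then $|w_h^T|=O(\eta)$ after the write pulse. After the read pulse, $|x^T|\le\max(\eta,|w_h^T|/|w_h|)=O(\eta)$. This proves (10).

*Step 2: descent.* Fix a learner $j$, and set

$$v=w_j/g_j,\qquad V(v)=\frac12\sum_i\frac{(g_{ji}v_i-\theta_i)^2}{g_{ji}},\qquad p=\nabla V(v)=w_j-\theta.$$

With $r=[-\langle p,x\rangle]^+$, equation (5) gives

$$\dot v=Prx-Qv,\qquad \dot V=-Pr^2-Q\langle p,v\rangle. \tag{11}$$

Since $\langle p,v\rangle>0$ when $V$ is large, $v$ is bounded.

Let $v_m$ and $p_m$ be the values at the start of stage $m$, and let $\rho_m$ be the integral of $Pr^2$ over that stage. The integral of $P$ over the stage is at most $1$, so that of $Pr$ is at most $\sqrt{\rho_m}$. Hence

$$v=v_m+O(\sqrt{\rho_m}+1/m)$$

throughout the stage. By (11),

$$V(v_{m+1})-V(v_m)=-\rho_m-\frac1m\langle p_m,v_m\rangle+O\Big(\frac{\sqrt{\rho_m}}m+\frac1{m^2}\Big). \tag{12}$$

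Fix $\alpha$. For large $m$, stage $m$ contains trial $\alpha$, and at some time in its print pulse $r\le\sqrt{\rho_m/\pi_\alpha}$. By (10),

$$\langle p_m,\theta^\alpha\rangle\ge-K_\alpha\sqrt{\rho_m}-o(1).$$

Let $\tilde v$ be any finite nonnegative combination of tilted patterns, and put $\Delta_m=V(v_m)-V(\tilde v)$. Convexity of $V$ gives

$$\langle p_m,v_m\rangle\ge\Delta_m+\langle p_m,\tilde v\rangle\ge\Delta_m-\tilde K\sqrt{\rho_m}-o(1).$$

Insert this in (12), and use $K'\sqrt{\rho_m}/m-\rho_m\le K'^2/(4m^2)$. We obtain

$$m\Delta_{m+1}\le(m-1)\Delta_m+o(1).$$

Summation gives $\limsup\Delta_m\le0$. Within stage $m$, (11) gives $V(v)\le V(v_m)+O(1/m)$. The vectors $\tilde v$ are dense in $\mathcal K_\theta$, so

$$\limsup_{t\to\infty}V(v(t))\le\min_{\mathcal K_\theta}V. \tag{13}$$

*Step 3: the limit.* For $t\ge T'$,

$$v(t)=e^{-\int_{T'}^tQ}\,v(T')+\int_{T'}^tx(s)\,\mu_t(ds),\qquad \mu_t(ds)=e^{-\int_s^tQ}Pr\,ds. \tag{14}$$

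The first term tends to zero, since $\sum1/m=\infty$. The measure $\mu_t$ is carried by the print pulses, and its mass is at most $\sup|v|/\inf|x|$. Let $t\to\infty$ and then $T'\to\infty$. By (10), the distance from $v(t)$ to $\mathcal K_\theta$ tends to zero.

Together with (13) and strict convexity, this shows that $v(t)$ converges to the minimizer of $V$ on $\mathcal K_\theta$. The minimizer is nonzero, because $\theta\in\mathcal K_\theta$ and $\langle\nabla V(0),\theta\rangle<0$.

Finally, (14) also holds with $w_j^T/g_j$ and $x^T$ in place of $v$ and $x$, with the same $\mu_t$. By (10), $w_j^T\to0$. Since $|w_j|$ has a positive limit, the solution is fading. ∎

*Proof of Theorem 1.* Theorem 2 shows that (b) implies (c), and that (c) implies (a). Assume (a), and freeze the coefficients.

Given $0<\epsilon<1$, choose $T$ such that $|Z_{ji}(t)-\theta_i|\le\epsilon\theta_i$ for all $j\in L$, $i\in S$ and $t\ge T$. Treat the learners' output as an external input. The solution then solves the system of Lemma 1 with input

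$$b=C\theta+\sum_{j\in L}B_jw_j.$$

On $S$, this input lies between $(1-\epsilon)\tilde C\theta$ and $(1+\epsilon)\tilde C\theta$, where $\tilde C=C+\sum_{j\in L}B_j|w_j|$.

Split the solution of that system into the response to its data at time $T$ and the response $(\bar x,\bar w)$ to $b$. The first part is at most $(x^T,w^T)$, because we have deleted nonnegative couplings. By fading,

$$w_{ji}=\bar w_{ji}+o(|w_j|)\qquad(j\in L,\ i\in S).$$

Let $(\hat x,\hat w)$ be the response to $\tilde C\theta$. By order preservation, $(1-\epsilon)\hat w_{ji}\le\bar w_{ji}\le(1+\epsilon)\hat w_{ji}$ for $i\in S$. For $i\notin S$, we have $\hat w_{ji}=0$ and $Z_{ji}\to0$. Therefore

$$\limsup_{t\to\infty}\Big|\frac{\hat w_j}{|w_j|}-\theta\Big|\le\frac\epsilon{1-\epsilon}.$$

By Lemma 1, $\hat w_j/|w_j|$ lies in the closed cone $g_j\mathcal K_\theta$. Letting $\epsilon\to0$ proves (b). ∎

*Proof of Corollary 1.* We always have $\theta\mathcal K_{\mathbf 1}\subseteq\mathcal K_\theta$, with equality if $S=I$. Apply Lemma 2 and Theorem 1. ∎

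*Proof of Theorem 3.* Take $B_j=0$ for the learners. A *block* is a choice of helper signals on a finite interval, vanishing at its ends, during which $C=0$. It acts on $(x_i,(w_{hi})_{h\in H})$ by a nonnegative matrix $M_i$. Say that the block *selects* $k$ if every $M_i$ is primitive and $M_k$ has strictly larger spectral radius than all the others.

*Step 1: every cell can be selected.* Take $\alpha$ from Lemma 2. For each $h$, give an $E_h$ pulse followed by a $B_h$ pulse, and do this $\alpha_h$ times. Let every pulse be $N$ times a fixed shape of unit duration. Write $e_0$ and $e_h$ for the coordinate vectors of $x_i$ and $w_{hi}$. The two pulses act by

$$\Lambda+\kappa Ng_{hi}\,e_he_0^\top\qquad\text{and}\qquad\Lambda+\kappa'N\,e_0e_h^\top,$$

where the positive diagonal matrix $\Lambda$ and the constants $\kappa,\kappa'>0$ do not depend on $i$ or $N$. The product $M_i$ has positive diagonal, and it is irreducible since all $\alpha_h\ge1$. It is therefore primitive. As $N\to\infty$,

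$$N^{-2|\alpha|}M_i\to(\kappa\kappa')^{|\alpha|}(g^\alpha)_i\,e_0e_0^\top.$$

By continuity of the spectral radius, the block selects $k$ for large $N$.

Under (iv), use a different block. Raise each $s_h$ from $\Omega$ to the level above $\Gamma$ at which $B_hE_h=\sigma_h$. Hold it there for a time $\tau$, and lower it back to $\Omega$. Make the ramps smooth and slow enough that $C_h'=\dot s_h+as_h\ge0$.

On the plateau, the generator is irreducible and has nonnegative off-diagonal entries. Its Perron eigenvalue $\lambda_i$ is the larger root of

$$(\lambda+a)(\lambda+\gamma)=\sum_h\sigma_hg_{hi}.$$

Thus $\lambda_k>\lambda_i$ for $i\ne k$. The ramps act by fixed nonnegative matrices with positive diagonal. Hence $e^{-\lambda_i\tau}M_i$ tends to a strictly positive matrix as $\tau\to\infty$, and the block selects $k$ for large $\tau$.

*Step 2: producing $\theta/g_j$.* For $k=1,\dots,n$ in turn, present a UCS pulse of fixed shape and amplitude $c_k$, and then give $m_k$ copies of the block that selects $k$. Call this a *program*. Starting from zero data, it ends with

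$$x_i=\theta_i\sum_kU_{ik}c_k,$$

where the matrix $U$ does not depend on $\theta$ or $c$.

Column $k$ of $U$ depends only on $m_k,\dots,m_n$. Fix $m_{k+1},\dots,m_n$. By the Perron–Frobenius theorem, $U_{ik}$ is asymptotic, as $m_k\to\infty$, to a positive constant times the $m_k$th power of the spectral radius of that block at cell $i$. So $U_{ik}/U_{kk}\to0$ for $i\ne k$.

Choosing $m_n,m_{n-1},\dots,m_1$ in this order, we can make the matrix $(U_{ik}/U_{kk})$ as close to the identity as we wish. Fix them so that $U$ is invertible and $U^{-1}(1/g_j)$ is strictly positive for every $j\in L$.

*Step 3: the period.* One period contains, for each learner $j$ in turn, a program with amplitudes $c_j=(c_{jk})$, then a window in which only $E_j$ is active, and then a rest of length $\ell$. In case (8), idle cells are held at $s=\Omega$, and the window is a slow excursion of $s_j$ into $(\Omega,\Gamma)$.

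As $\ell\to\infty$, the propagator of $(x,(w_h)_{h\in H})$ over a program, window and rest tends to zero. For large $\ell$, this subsystem is therefore exponentially stable and has a unique periodic solution. At the start of the window for $j$, that solution satisfies

$$x_i=\theta_i\big[(Uc_j)_i+(\mathcal E_\ell c)_{ji}\big].$$

Here $\mathcal E_\ell$ is a linear map of all the amplitudes. It is independent of $\theta$ and tends to zero as $\ell\to\infty$. For large $\ell$, the linear equations $Uc_j+(\mathcal E_\ell c)_j=1/g_j$, $j\in L$, thus have a strictly positive solution. Use these amplitudes.

During the window, $\dot x=-ax$, so $g_jx$ is a positive multiple of $\theta$ throughout. The periodic solution of $\dot w_j=-\gamma w_j+E_jg_jx$ is then a positive multiple of $\theta$ at all times. Every solution approaches it exponentially. Conditions (i)–(iii) follow from stability and periodicity. ∎

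*Proof of Corollary 2.* If $H$ is empty, then $\mathcal K_\theta$ is the ray through $\theta$, and Theorem 1 applies. With one helper, a cell with smallest address is dominated.

For the two helpers, $\sigma=(\cos\phi_k,\sin\phi_k)$ verifies (iv). Condition (iv) implies convex position, since (6) would give $g_{hk}\le\sum p_ig_{hi}$ for all $h$. ∎

*Proof of Proposition 2.* Suppose that $x/|x|\to X$. For $j\in L$, the vector $w_j(t)$ is the sum of $w_j(T)\exp\int_T^tD_j$ and the right side of (9). The first term is $o(|w_j|)$. This holds on $S$ by fading, and off $S$ because $Z_j\to\theta$.

For large $T$, the second term is $g_j$ times a nonnegative combination of vectors close to $X$. Hence $\theta=g_jX/|g_jX|$ for every learner, and all the $g_j$, $j\in L$, are proportional on $S$. ∎

## Unbiased Learning with Lognormal Axon Weights

The helpers need not be designed. Measured synaptic strengths in cortex are roughly lognormal [8]. Suppose, then, that all the $\log\beta_{ji}$ are independent with a common nondegenerate normal law, and that the helpers are designated before the weights are drawn. Define

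$$\psi(\tau)=\log\frac2{1+\tau^{-1/2}},\qquad c_*=\min_{\tau>1}\frac{\tau}{\psi(\tau)}=12.30\ldots$$

**Theorem 4.** *Fix $\epsilon>0$. Each of the following holds with probability tending to one as $n\to\infty$.*

(a) *If $d\ge(c_*+\epsilon)\log n$, the helpers are in convex position. Hence any number of learners learn every pattern, under the search law or under a schedule from Theorem 3.*

(b) *If $d\le(c_*-\epsilon)\log n$, there is no choice of functionals with a fading solution in which all learners learn a pattern with $S=I$. This is so even if there is only one learner.*

It is known that logarithmic dimension makes random points linearly separable [9], [10]. For domination by a single point, Ilienko and Jin [11] found the threshold $(2/\log2)\log n$. Here the separating functionals must be nonnegative and the dominating point may be a mixture, which leads to a different constant. The proof of (a) uses conic integral geometry, following [9] and [12]. The proof of (b) uses the familiar idea that a random polytope contains a large deterministic body [13].

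We need three published facts. For a polyhedral cone $\mathcal C\subset\mathbb R^n$ and a standard normal vector $\xi$, let $\nu(\mathcal C)$ be the dimension of the face whose relative interior contains the projection of $\xi$ onto $\mathcal C$.

1. If $\mathcal C$ is not a subspace, then $\nu(\mathcal C)$ is even with probability $1/2$ ([14], Theorem 6.5.5).
2. If $\mathcal C$ is not a subspace and $O$ is a uniformly random orthogonal matrix, then $\mathbb P(\mathcal C\cap O\mathcal C'\ne\{0\})$ is twice the probability that $\nu(\mathcal C)+\nu(\mathcal C')-n$ is odd and positive. The two variables are taken independent ([12], Fact 2.1).
3. The law of $\operatorname{dist}(\xi,\mathcal C)^2$ is the mixture of the laws $\chi^2_{n-k}$ with weights $\mathbb P(\nu(\mathcal C)=k)$ ([15], Proposition 3.3).

Facts 1 and 2 give

$$\mathbb P(\mathcal C\cap O\mathcal C'=\{0\})\le2\,\mathbb P\big(\nu(\mathcal C)+\nu(\mathcal C')<n\big). \tag{15}$$

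*Proof of Theorem 4.* Domination is unchanged by a common translation and positive scaling of the addresses. We may therefore take the $u_i$ to be standard normal in $\mathbb R^d$.

(a) Adding helpers preserves convex position, so let $d=\lceil(c_*+\epsilon)\log n\rceil<n$. Let $\mathcal G\subset\mathbb R^n$ be the cone spanned by the $d$ columns of the matrix with rows $u_i$, and let

$$\mathcal N=\{y\in\mathbb R^n:y_1\ge y_i\text{ for all }i\}.$$

If $\mathcal G\cap\mathcal N\ne\{0\}$, some nonzero $\lambda\ge0$ satisfies $\langle\lambda,u_1\rangle\ge\langle\lambda,u_i\rangle$ for all $i$. Then $u_1$ is not interior to the set $\Pi_1$ of Lemma 2. Since $u_1$ lies on the boundary of $\Pi_1$ with probability zero,

$$\mathbb P(\text{cell 1 is dominated})\le\mathbb P(\mathcal G\cap\mathcal N=\{0\}).$$

Averaged over $\mathcal G$, the variable $\nu(\mathcal G)$ is binomial with parameters $d$ and $1/2$. Indeed, fix a set of columns. The projection of $\xi$ is interior to the face they span exactly when the least-squares coefficients of $\xi$ on them are positive and the residual has nonpositive inner product with each remaining column. These $d$ numbers are almost surely nonzero. Reversing one column reverses exactly one of their signs, so the event has probability $2^{-d}$.

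The law of $\mathcal G$ is rotation invariant. Put $Y=n-\nu(\mathcal N)$. By (15) and Markov's inequality, for $\tau>1$,

$$\mathbb P(\text{cell 1 is dominated})\le2\,\mathbb E\tau^{Y/2}\;\mathbb E\tau^{-\nu(\mathcal G)/2}=2e^{-d\psi(\tau)}\,\mathbb E\tau^{Y/2}.$$

With $b=1-1/\tau$, Fact 3 gives $\mathbb E\tau^{Y/2}=\mathbb E\exp\big(\tfrac b2\operatorname{dist}(\xi,\mathcal N)^2\big)$. Let $t=\sqrt{2\log n}$. The point $(t,\min(\xi_2,t),\dots,\min(\xi_n,t))$ lies in $\mathcal N$, so

$$\operatorname{dist}(\xi,\mathcal N)^2\le(\xi_1-t)^2+\sum_{i\ge2}([\xi_i-t]^+)^2.$$

Writing $\varphi$ for the normal density, we have

$$\mathbb Ee^{b(\xi_1-t)^2/2}=\sqrt\tau\,n^{\tau-1},$$

$$\mathbb Ee^{b([\xi_i-t]^+)^2/2}\le1+\int_0^\infty\varphi(t+s)e^{s^2/2}ds=1+\frac{\varphi(t)}t\le1+\frac1n.$$

Thus $\mathbb E\tau^{Y/2}\le e\sqrt\tau\,n^{\tau-1}$. The probability that some cell is dominated is at most $2e\sqrt\tau\,n^\tau e^{-d\psi(\tau)}$. This tends to zero when $\tau$ attains the minimum that defines $c_*$.

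(b) Adding helpers enlarges $\mathcal K_{\mathbf 1}$, so let $d=\lfloor c\log n\rfloor$ with $0<c<c_*$. Put $s=1/c_*$, so that $cs<1$.

Fix a learner $j$. Let $I_1$ and $I_2$ be the sets of cells for which $g_{ji}$ is, respectively, below and above the median of its distribution. These sets are independent of the addresses. With probability tending to one, each has at least $n/3$ members, and we condition on such sets. By Corollary 1, it suffices to find $k\in I_1$ whose address is dominated by a convex combination of addresses from $I_2$, since (7) then holds automatically.

For a standard normal variable $\xi_1$ and $t\ge0$, we have $\mathbb E\exp\big(-t([\xi_1]^+)^2/2\big)=e^{-\psi(1+t)}$. Let $u^+$ denote the coordinatewise positive part of $u$, and $\|\cdot\|$ the Euclidean norm. Cramér's theorem gives

$$\mathbb P\big(\|u_k^+\|^2\le2sd\big)=\exp\Big(-d\sup_{t\ge0}[\psi(1+t)-ts]+o(d)\Big).$$

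By the definition of $c_*$, $\psi(1+t)\le(1+t)s$. The supremum is therefore at most $s$, and the probability is at least $n^{-cs-o(1)}$. So, with probability tending to one, some $k\in I_1$ satisfies

$$\|u_k^+\|\le\sqrt{2cs\log n}. \tag{16}$$

Choose $b'\in(cs,1)$. For a sufficiently large constant $K$, all addresses have norm at most $K\sqrt{\log n}$ with probability tending to one. Choose $\delta\in(0,1)$ with $\sqrt{2b'}-\delta K>\sqrt{2cs}$. The unit sphere in $\mathbb R^d$ has a $\delta$-net with at most $(3/\delta)^d=n^{O(1)}$ points. For each net point $\lambda$,

$$\mathbb P\Big(\max_{i\in I_2}\langle\lambda,u_i\rangle<\sqrt{2b'\log n}\Big)\le\exp\big(-n^{1-b'-o(1)}\big).$$

Hence, with probability tending to one, $\max_{i\in I_2}\langle\lambda,u_i\rangle\ge\sqrt{2cs\log n}$ for every unit vector $\lambda$. The convex hull of $\{u_i:i\in I_2\}$ then contains the ball of that radius about the origin. By (16) it contains $u_k^+$, and $u_k\le u_k^+$. ∎

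Thus the compensation that [1] places inside each synapse can instead be supplied by the activity of a few cells obeying the uncompensated law. There are costs. The helpers give up their own learning, and the sampled pattern must keep moving when the learners' gains are not proportional on $S$. We have also given no bound on the time that learning takes as the network grows.
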